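# A Sharp Parameter Threshold for the Exponential Multiplier Method on Nonconcave Programs with r-Convex Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hartman's convergence theorem for the exponential multiplier method concerns concave programs. We prove global convergence for a class of nonconcave programs, with a fixed parameter $k$ and arbitrary positive starting multipliers. For strongly concave objectives under Slater's condition, the method converges whenever $\exp(kg/2)$ is convex for every constraint function $g$. Every $g$ that fails this test produces a cycle for some such objective and some right-hand side.

For a feasible program with a concave objective and $r$-convex constraints, every run with bounded primal iterates converges to a specified optimal solution if $k>2r$ and the data satisfy a condition on their flat directions. No constraint qualification is needed for this, and neither of the two conditions can be dropped. Objectives $f$ with $\exp(-\rho f)$ convex are covered on bounded polyhedra, under Slater's condition and the same condition on flat directions, for $k$ above an explicit bound.

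## I. Introduction.

A multiplier method solves a nonlinear program by repeatedly maximizing a penalty function and correcting the weights of its constraint terms. Its attraction is that the penalty parameter can stay fixed. One therefore wants to know for which programs a fixed parameter suffices, and how large it must be.

Hartman [6] proposed an exponential penalty with the correction $\lambda_i\leftarrow\lambda_i\exp(kg_i(x))$. The same iteration appears in Kort and Bertsekas [9]. Hartman's Theorem 6 asserts convergence for concave programs, and he left the nonconcave case open. For concave programs with a Slater point and a nonempty bounded solution set, Tseng and Bertsekas [15] proved that the multipliers converge to an optimal vector and that averages of the primal iterates approach the solution set. The extensions by Iusem, Svaiter and Teboulle [8], and the recent proximal version of Laude [10], also assume concavity.

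For nonconcave programs, the results we know for this method and its relatives rest on second order conditions at a solution and a sufficiently large parameter. See Nguyen and Strodiot [11], Bertsekas [4] and Polyak [13]. For the quadratic multiplier method, the local threshold for convergence is twice the threshold for convexification [4]. The same factor occurs for the Euclidean proximal point method without monotonicity, in Pennanen [12] and Iusem, Pennanen and Svaiter [7].

In this paper we show that the factor two governs the exponential method globally. The appropriate constraints are the $r$-convex functions of Avriel [3], for which $\exp(rg)$ is convex. Theorem 9 proves convergence of the primal iterates themselves, from any positive starting multipliers, under the hypotheses listed in section II. It requires neither strict complementarity nor independence of the constraint gradients. Theorem 10 is a converse for each individual constraint function.

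These programs become concave after a change of scale in the function values, but that change produces a different iteration. The concave theory does not carry over to the original one. Indeed, Problem 4 shows that for every $r>0$, without a further hypothesis, the multipliers can converge to a nonoptimal vector.

## II. The Method.

We consider the program

$$\text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\le 0\ \ (i=1,\dots,m),\quad x\in X. \tag{1}$$

Here $X\subseteq E^n$ is a closed convex polyhedron; Hartman's case is $X=E^n$. All functions are continuously differentiable on a neighborhood of $X$. The program is assumed feasible, and $f^*$ denotes its supremum. A *Slater point* is a point $\hat x\in X$ with $g_i(\hat x)\le-\sigma<0$ for all $i$.

### a) The penalty function and the iteration.

Put $\phi_r(t)=(e^{rt}-1)/r$ for $r>0$, and $\phi_0(t)=t$. This is increasing in $t$, and strictly increasing in $r$ when $t\ne0$. For $0\le r\le b$ and weights $p_i\ge0$ with sum one, Jensen's inequality gives

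$$\sum p_i\phi_b(d_i)=\phi_b(\tau)\quad\Longrightarrow\quad \sum p_i\phi_r(d_i)\le\phi_r(\tau). \tag{2}$$

The penalty function is

$$P(x,k,\lambda)=f(x)-\sum_{i=1}^m\lambda_i\phi_k(g_i(x)). \tag{3}$$

Fix $k>0$ and a vector $\lambda^1$ with positive components. For $s=1,2,\dots$ perform two steps.

1. Find $x^s\in X$ with
$$\nabla_xP(x^s,k,\lambda^s)^T(y-x^s)\le0\qquad\text{for all }y\in X. \tag{4}$$
2. Set
$$\lambda_i^{s+1}=\lambda_i^s\exp(kg_i(x^s)),\qquad i=1,\dots,m. \tag{5}$$

Any infinite sequence so generated is a *run*. Every local maximizer satisfies (4). We write $P_s=P(x^s,k,\lambda^s)$ and $\Lambda_s=\sum_{i=1}^m\lambda_i^s$.

### b) The class of programs.

For $r\ge0$, a function $g$ is *$r$-convex* if $\phi_r\circ g$ is convex on $X$. Such a function is quasiconvex, and is $r'$-convex for all $r'\ge r$. The gradient inequality for $\phi_r\circ g$ reads

$$\nabla g(x)^T(y-x)\le\phi_r(g(y)-g(x)),\qquad x,y\in X. \tag{6}$$

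For example, let $X$ be bounded, let $c$ be convex, and let $\psi$ be twice continuously differentiable with $\psi'>0$. Then $\psi\circ c$ is $r$-convex as soon as $\psi''+r(\psi')^2\ge0$ on $c(X)$.

Through Theorem 9, **every $g_i$ is $r$-convex**, and one of the following cases holds.

**(A)** $f$ is concave, $k>2r$, and the sequence $x^s$ is bounded.

**(B)** $f$ is strongly concave, there is a Slater point, and $k\ge2r$.

**(C)** $-f$ is $\rho$-convex for some $\rho>0$, $X$ is bounded, there is a Slater point, and $k>K$.

In (C), let $D>0$ bound $\max_Xf-\min_Xf$, and define

$$M=\frac{\phi_\rho(D)}{|\phi_r(-\sigma/2)|},\qquad K=2\max\Big\{2r,\ \frac{M(e^{2\rho D}-1)}{D}\Big\}. \tag{7}$$

Note that $K$ does not depend on $\lambda^1$. Runs exist in case (B) and whenever $X$ is bounded, since $P$ then attains its maximum.

In cases (A) and (B) put $\rho=0$ and $a=r$. In case (C) put $a=K/2$. Thus $r\le a\le k/2$ always, and $a<k/2$ in (A) and (C).

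### c) Recognizing the limit.

For a function $g$ let
$$N(g)=\{d:\nabla g(z)^Td=0\text{ for all }z\in X\}.$$
If $x,y\in X$ and $y-x\in N(g)$, then $g$ is constant on the segment $[x,y]$. Call $g$ *faithful* if the converse holds. This is a variant of Rockafellar's faithful convexity [14]. In cases (A) and (C) we shall use the following condition.

**(F)** The functions $f,g_1,\dots,g_m$ are faithful, and they are not all constant on any nondegenerate segment of $X$.

A function that is constant on no nondegenerate segment is faithful. So is an analytic convex function on $E^n$: if it is constant on a segment, it is constant on the whole line, and by convexity on every parallel line. Composition with a function $\psi$ having $\psi'>0$ preserves faithfulness.

For each optimal solution of (1), list the constraint values in decreasing order. A solution whose list is lexicographically smallest is a *center*. This notion comes from the study of exponential penalty trajectories by Cominetti and San Martín [5] and Alvarez [1].

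## III. Dual Feasibility.

As Hartman observed, (4) and (5) make $(x^s,\lambda^{s+1})$ stationary for the ordinary Lagrangian:

$$\Big[-\nabla f(x^s)+\sum_{i=1}^m\lambda_i^{s+1}\nabla g_i(x^s)\Big]^T(y-x^s)\ge0,\qquad y\in X. \tag{8}$$

In our setting $x^s$ need not maximize the Lagrangian. Applying (6) to each term gives a substitute:

$$\phi_\rho\big(f(x^s)-f(y)\big)+\sum_{i=1}^m\lambda_i^{s+1}\phi_r\big(g_i(y)-g_i(x^s)\big)\ge0,\qquad y\in X. \tag{9}$$

**Lemma 1.** If there is a Slater point, then $\Lambda_s$ is bounded. In case (C), $\Lambda_s\le M$ for all large $s$.

**Proof.** In every case there is $D>0$ with $f(x^s)-f(\hat x)\le D$ for all $s$. In (C) take the $D$ already chosen. Define $M$ by (7).

Put $p_i=\lambda_i^{s+1}/\Lambda_{s+1}$, and define $\tau$ by
$$e^{k\tau}=\sum p_ie^{-kg_i(x^s)}=\Lambda_s/\Lambda_{s+1}.$$
Use (9) with $y=\hat x$, and then (2) with $b=k$ and $d_i=-\sigma-g_i(x^s)$. This gives
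$$0\le\phi_\rho(D)+\Lambda_{s+1}\phi_r(\tau-\sigma).$$
If $\tau\le\sigma/2$, it follows that $\Lambda_{s+1}\le M$. Hence $\Lambda_{s+1}\le\max\{M,e^{-k\sigma/2}\Lambda_s\}$ for every $s$. □

**Lemma 2.** There is $s_0$ such that for $s\ge s_0$ and $y\in X$,

$$f(y)+\mu|y-x^s|^2\le f(x^s)+\sum_{i=1}^m\lambda_i^{s+1}\phi_a\big(g_i(y)-g_i(x^s)\big). \tag{10}$$

Here $\mu$ is a positive constant in case (B), and zero otherwise. For these $s$, the point $x^s$ maximizes $P(\cdot,k,\lambda^s)$ over $X$, and $P_s\ge f^*$.

**Proof.** In (A) and (B), inequality (10) holds for all $s$, by (8), (6) and the concavity or strong concavity of $f$.

In (C), take $s$ so large that $\Lambda=\Lambda_{s+1}\le M$. Write the sum in (10) as $\Lambda\phi_a(\tau)$, and put $\delta=f(y)-f(x^s)\le D$. By (9) and (2),
$$\phi_\rho(-\delta)+\Lambda\phi_r(\tau)\ge0.$$
Suppose that (10) fails, so that $\delta>\Lambda\phi_a(\tau)$. Then $H(\tau)>0$, where
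$$H(t)=\phi_\rho(-\Lambda\phi_a(t))+\Lambda\phi_r(t).$$
Also $\tau<t_0$, where $t_0$ solves $\Lambda\phi_a(t_0)=D$. By (7),
$$t_0=a^{-1}\log(1+aD/\Lambda)\ge2\rho D/a.$$
The quotient $\phi_a(t)/t$ increases with $t$. So for nonzero $t<t_0$,
$$\rho\Lambda\phi_a(t)/t\le\rho D/t_0\le a/2\le a-r.$$
Consequently
$$H'(t)=\Lambda\big[e^{rt}-e^{at-\rho\Lambda\phi_a(t)}\big]$$
is nonnegative for $t<0$ and nonpositive for $0<t<t_0$. Thus $H(\tau)\le H(0)=0$, a contradiction.

Finally, (10) and $a\le k$ give
$$P(y,k,\lambda^s)-P_s=f(y)-f(x^s)-\sum\lambda_i^{s+1}\phi_k\big(g_i(y)-g_i(x^s)\big)\le0.$$
For feasible $y$ we have $P(y,k,\lambda^s)\ge f(y)$, so $P_s\ge f^*$. □

## IV. Convergence.

### a) The multipliers.

We measure progress by $P_s$. The identity in the next proof is the source of the factor two.

**Lemma 3.** For $s\ge s_0$ the values $P_s$ are nonincreasing, with a limit $P_\infty\ge f^*$. The sequence $x^s$ is bounded, and

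$$\sum_s\sum_{i=1}^m\lambda_i^{s+1}\big[g_i(x^s)^2+g_i(x^{s+1})^2\big]<\infty. \tag{11}$$

**Proof.** Boundedness needs proof only in case (B). There $f(x^s)\ge P_s-\Lambda_s/k\ge f^*-\Lambda_s/k$, so it follows from Lemma 1 and strong concavity.

Put $v_i=g_i(x^s)$ and $w_i=g_i(x^{s+1})$. By (5),
$$P_s=f(x^s)+\sum\lambda_i^{s+1}\phi_k(-v_i),\qquad P_{s+1}=f(x^{s+1})-\sum\lambda_i^{s+1}\phi_k(w_i).$$
Expanding the square verifies the identity
$$\phi_k(-v)+\phi_k(w)=\phi_{k/2}(w-v)+\tfrac1k\big(e^{kw/2}-e^{-kv/2}\big)^2.$$
Together with (10) at $y=x^{s+1}$, this yields

$$\begin{aligned}P_s-P_{s+1}\ \ge\ &\mu|x^{s+1}-x^s|^2+\frac1k\sum\lambda_i^{s+1}\big(e^{kw_i/2}-e^{-kv_i/2}\big)^2\\&+\sum\lambda_i^{s+1}\big[\phi_{k/2}(w_i-v_i)-\phi_a(w_i-v_i)\big].\end{aligned} \tag{12}$$

All three terms are nonnegative, since $a\le k/2$.

The numbers $v_i,w_i$ stay bounded. Hence the second term is at least $c\sum\lambda_i^{s+1}(w_i+v_i)^2$, with $c>0$ independent of $s$. In (A) and (C) we have $a<k/2$, so after reducing $c$ the third term is at least $c\sum\lambda_i^{s+1}(w_i-v_i)^2$. In (B) the first term has such a lower bound, because the multipliers are bounded and each $g_i$ is Lipschitz on bounded subsets of $X$. Summing over $s$ proves (11). □

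The next proof uses the entropy distance, as in [15], and allows it summable increases, as in [8].

**Lemma 4.** If $\lambda^s$ has a cluster point $\bar\lambda$, then $\lambda^s\to\bar\lambda$ and $P_s-P_\infty=o(1/s)$.

**Proof.** Passing to the limit along a subsequence in $P(y,k,\lambda^s)\le P_s$ gives $P(y,k,\bar\lambda)\le P_\infty$ for all $y\in X$. With $y=x^s$ this says
$$\sum(\lambda_i^s-\bar\lambda_i)\phi_k(g_i(x^s))\le P_\infty-P_s.$$
With the convention $0\log0=0$, let
$$W_s=\sum\big[\lambda_i^s-\bar\lambda_i+\bar\lambda_i\log(\bar\lambda_i/\lambda_i^s)\big]\ge0.$$
On the bounded range of the $g_i(x^s)$ we have $\phi_k(t)-t\le Ct^2$. Therefore

$$\frac{W_{s+1}-W_s}{k}=\sum\big[\lambda_i^s\phi_k(g_i(x^s))-\bar\lambda_ig_i(x^s)\big]\le P_\infty-P_s+C\sum\bar\lambda_ig_i(x^s)^2. \tag{13}$$

Choose $\eta>0$ so that $W_s\le\eta$ implies $\bar\lambda_i\le2\lambda_i^s$ for all $i$. Whenever $W_s\le\eta$, (13) gives
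$$W_{s+1}\le W_s-k(P_s-P_\infty)+\varepsilon_s,\qquad \varepsilon_s=2kC\sum\lambda_i^sg_i(x^s)^2.$$
The $\varepsilon_s$ are summable by (11).

Let $0<\eta'\le\eta$. Since $\bar\lambda$ is a cluster point, some $s\ge s_0$ satisfies $W_s+\sum_{t\ge s}\varepsilon_t\le\eta'$. By induction $W_t\le\eta'$ for all $t\ge s$. Hence $W_s\to0$ and $\lambda^s\to\bar\lambda$.

Summation now shows that $\sum(P_s-P_\infty)$ converges. Its terms are eventually nonnegative and nonincreasing, so they are $o(1/s)$. □

### b) The points $x^s$.

Estimate (11) says little about constraints with very small multipliers. To control these, we group the multipliers by order of magnitude along subsequences. A similar grouping is used for reaction networks by Anderson [2]. Lemmas 5–8 assume (F), together with (A) or (C).

Adjoin an index $0$, with $g_0=-f$ and $\lambda_0^s=1$. Put $u_0=0$ and $r_0=\rho$, and put $u_i=g_i$ and $r_i=r$ for $i\ge1$. Then $\lambda_i^{s+1}=\lambda_i^s\exp(ku_i(x^s))$ for $i=0,\dots,m$.

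Given an ordered partition $I_1,\dots,I_l$ of $\{0,\dots,m\}$ into nonempty blocks, define
$$V_1=E^n,\qquad V_{j+1}=V_j\cap\bigcap_{i\in I_j}N(g_i).$$
By (F), two points of $X$ whose difference lies in $V_{l+1}$ coincide. The partition *supports* $x\in X$ if there are weights $\nu_i>0$ such that, for each $j$,

$$\sum_{i\in I_j}\nu_i\phi_{r_i}\big(g_i(y)-g_i(x)\big)\ge0\qquad\text{for all }y\in X\cap(x+V_j). \tag{14}$$

A block is *level* at $x$ if $u_i(x)$ has the same value for all its members. That value is its *rate*.

**Lemma 5.** Let a partition support $x$.

i) If $y\in X\cap(x+V_j)$ and $g_i(y)\le g_i(x)$ for all $i\in I_j$, then $y-x\in V_{j+1}$.

ii) If the partition also supports $x'$, and $I_1,\dots,I_j$ are level at both points, then $x'-x\in V_{j+1}$. In particular these blocks have the same rates at $x$ and $x'$.

**Proof.** i) By quasiconvexity, every term of (14) is nonpositive at every point of $[x,y]$. So every term vanishes there, and each $g_i$ with $i\in I_j$ is constant on the segment. Faithfulness gives the claim.

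ii) Inductively, $x'-x\in V_j$. Consider the differences $g_i(x')-g_i(x)$ for $i\in I_j$. If $0\notin I_j$, they are all equal. If $0\in I_j$, they vanish for $i\ne0$. So they are all nonpositive or all nonnegative, and i) applies at $x$ or at $x'$. □

There are finitely many ordered partitions. By ii), there is therefore a **finite** set $\Gamma$ which contains the rate of $I_j$ at $x$ whenever a partition supports $x$ and its first $j$ blocks are level at $x$.

Call a subsequence *regular* if along it $x^s\to x$, $x^{s+1}\to x'$, and every ratio $\lambda_i^{s+1}/\lambda_{i'}^{s+1}$ converges in $[0,\infty]$. Every subsequence contains a regular one. A regular subsequence determines an ordered partition: $i$ and $i'$ share a block if the limiting ratio is finite and positive, and $i$ lies in an earlier block if it is infinite. For $i\in I_j$ put
$$\nu_i=\lim\ \lambda_i^{s+1}\Big/\sum_{i'\in I_j}\lambda_{i'}^{s+1}>0.$$

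**Lemma 6.** This partition supports $x$ with the weights $\nu_i$, and it also supports $x'$. The block containing $0$ and all earlier blocks are level at both points, with rate zero.

**Proof.** Let $y\in X\cap(x+V_j)$ and $d=y-x$. For large $s$ in the subsequence, each defining inequality of $X$ that is active at $x^s$ is active at $x$. So $d$ is a feasible direction at $x^s$, and (8) gives
$$\sum_{i=0}^m\lambda_i^{s+1}\nabla g_i(x^s)^Td\ge0.$$
The terms from blocks before $I_j$ vanish, since $d\in V_j$. Divide by $\sum_{i\in I_j}\lambda_i^{s+1}$ and pass to the limit. The later blocks drop out, leaving $\sum_{i\in I_j}\nu_i\nabla g_i(x)^Td\ge0$. Now (6) gives (14).

The same argument at iteration $s+1$ applies to $x'$, with weights $\nu_i\exp(ku_i(x'))$.

If $i\ge1$ lies in the block of $0$ or an earlier one, then $\lambda_i^{s+1}$ is bounded away from zero along the subsequence. So (11) gives $g_i(x)=g_i(x')=0$. □

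**Lemma 7.** For every regular subsequence, all blocks are level at $x$ and $x'$. The whole sequence $x^s$ converges.

**Proof.** We prove the following statement by induction on $p=0,\dots,m+1$.

> $(H_p)$ For every regular subsequence, each block preceded by fewer than $p$ indices is level at $x$ and $x'$.

The statement $(H_0)$ is vacuous. Assume $(H_p)$ with $p\le m$. Let $T_s$ be the sum of the $m+1-p$ smallest of $\lambda_0^s,\dots,\lambda_m^s$, and let $\theta_s=T_{s+1}/T_s$. The factors $\exp(ku_i(x^s))$ lie in a compact subinterval of $(0,\infty)$, and hence so does $\theta_s$.

Take any regular subsequence along which also $\theta_s\to\alpha$ and $\theta_{s+1}\to\beta$. Choose $j$ with
$$|I_1|+\dots+|I_{j-1}|\le p<|I_1|+\dots+|I_j|,$$
and put $q=|I_1|+\dots+|I_j|-p$. At each of the iterations $s$, $s+1$ and $s+2$, the sum $T$ equals $1+o(1)$ times the sum of the $q$ smallest multipliers in $I_j$. By $(H_p)$ the blocks before $I_j$ are level at both points, so $x'-x\in V_j$ by Lemma 5. There are two possibilities.

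*First possibility: $I_j$ is level at both points.* By Lemma 5 it has the same rate $\gamma\in\Gamma$ at both. Hence $\alpha=\beta=e^{k\gamma}$.

*Second possibility: it is not.* Then $(H_p)$ forces $q=|I_j|$, and Lemma 6 forces $0\notin I_j$. With sums over $I_j$, we have $\sum\nu_i=1$ and
$$1/\alpha=\sum\nu_ie^{-kg_i(x)},\qquad\beta=\sum\nu_ie^{kg_i(x')}.$$
Put $d_i=g_i(x')-g_i(x)$. The Cauchy–Schwarz inequality, the bound $r<k/2$, and (14) at $y=x'$ give

$$\sqrt{\beta/\alpha}\ \ge\ \sum\nu_ie^{kd_i/2}\ \ge\ 1+\frac k2\sum\nu_i\phi_r(d_i)\ \ge\ 1. \tag{15}$$

Equality in the first step requires $g_i(x)+g_i(x')$ to be independent of $i\in I_j$. Equality in the second requires every $d_i=0$. Together these would make $I_j$ level at both points. Hence $\beta>\alpha$.

We claim that $\theta_s$ converges. If not, choose $c$ strictly between its lower and upper limits and outside the finite set $\{e^{k\gamma}:\gamma\in\Gamma\}$. Infinitely many $s$ satisfy $\theta_s\ge c>\theta_{s+1}$. Among them we can find a subsequence as above, and for it $\alpha\ge c\ge\beta$. Neither possibility allows this.

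Since $\theta_s$ converges, $\alpha=\beta$ for every regular subsequence. The second possibility thus never occurs, which proves $(H_{p+1})$.

By $(H_{m+1})$ all blocks are level. Lemma 5 ii) and (F) then show that $x'=x$, and that $x$ is determined by the partition. So $x^{s+1}-x^s\to0$, and the bounded sequence $x^s$ has finitely many cluster points. Such a sequence converges. □

**Lemma 8.** The limit $x^*$ of $x^s$ is optimal for (1), and is its unique center.

**Proof.** Take a regular subsequence. Let $\gamma_j$ be the rate of $I_j$ at $x^*$, and let $I_{j_0}$ contain $0$. If $u_i(x^*)>u_{i'}(x^*)$, then $\lambda_i^s/\lambda_{i'}^s\to\infty$, so $i$ lies in an earlier block than $i'$. With Lemma 6 this gives
$$0=\gamma_1=\dots=\gamma_{j_0}\ge\gamma_{j_0+1}\ge\dots\ge\gamma_l.$$
In particular $x^*$ is feasible.

Let $y\ne x^*$ be feasible, and let $j$ be the largest index with $y-x^*\in V_j$. By (F), $j\le l$. By Lemma 5 i), some $i\in I_j$ has $g_i(y)>g_i(x^*)$.

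If $j\le j_0$, the constraints in $I_j$ vanish at $x^*$. Feasibility of $y$ then forces $i=0$, so $f(y)<f(x^*)$.

If $j>j_0$, then $f(y)=f(x^*)$, and the constraints in $I_1,\dots,I_{j-1}$ take the same values at both points. All other constraints are at most $\gamma_j$ at $x^*$, whereas $g_i(y)>\gamma_j$. So the decreasing list of constraint values is lexicographically larger at $y$. □

We can now state the main result.

**Theorem 9.** Let (1) be feasible, with $r$-convex constraints. Consider any run, from any positive $\lambda^1$. Assume either (B), or (F) together with (A) or (C).

i) The sequence $x^s$ converges to an optimal solution $x^*$. This is the unique center of (1), so it does not depend on $k$, on $\lambda^1$, or on the choices made in (4).

ii) Either $\Lambda_s\to\infty$, or $\lambda^s$ converges to a Kuhn–Tucker multiplier vector for $x^*$ and $P_s-f^*=o(1/s)$. The second alternative holds whenever there is a Slater point.

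**Proof.** Under (A) or (C), part i) is Lemmas 7 and 8.

Under (B), Lemmas 1 and 4 give $\lambda^s\to\bar\lambda$. By Lemma 2, every cluster point of the bounded sequence $x^s$ maximizes $P(\cdot,k,\bar\lambda)$. This function is strongly concave because $k\ge r$, so $x^s$ has a limit $x^*$. If $g_i(x^*)>0$, then (5) would force $\lambda_i^s\to\infty$. So $x^*$ is feasible. Moreover

$$f^*\le P_s=f(x^s)-(\Lambda_{s+1}-\Lambda_s)/k\ \longrightarrow\ f(x^*). \tag{16}$$

Thus $x^*$ is optimal. It is the only optimal solution, since the feasible set is convex and $f$ is strongly concave.

For ii), suppose that $\Lambda_s$ does not tend to infinity. By Lemma 1 this is so when there is a Slater point. Lemma 4 gives $\lambda^s\to\bar\lambda$. Stationarity of $(x^*,\bar\lambda)$ follows from (8), and complementary slackness from (11). Relation (16) again holds for large $s$, so $P_\infty=f^*$, and Lemma 4 gives the rate. □

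### c) Necessity of the threshold.

We now drop the standing hypotheses of section IIb.

**Theorem 10.** Let $k>0$, and let $g$ be continuously differentiable with $h=\exp(kg/2)$ not convex on $X$. Then there are a continuously differentiable, strongly concave $f$, a number $b$, and points $x_-,x_+\in X$ with $g(x_-)<b<g(x_+)$, such that the program
$$\text{maximize } f(x)\quad\text{subject to}\quad g(x)-b\le0,\quad x\in X$$
has a run $x_-,x_+,x_-,x_+,\dots$. In this run every $x^s$ is a global maximizer of $P(\cdot,k,\lambda^s)$, and the multiplier alternates between two distinct values.

**Proof.** We first construct $f$ so that $h-f$ has two global minimizers on $X$ with different values of $h$.

Since $h$ is not convex, it exceeds its chord at an interior point $z$ of some segment $[p,q]\subseteq X$. We may assume $h(p)\ne h(q)$. Otherwise replace $p$ by a point of $[p,z]$ at which $h$ lies strictly between $h(p)$ and $h(z)$. Next shrink the segment to the closure of the maximal interval about $z$ on which $h$ exceeds the chord. After relabeling, there is an affine function $\ell$ with
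$$\ell(p)=h(p)<h(q)=\ell(q),\qquad h>\ell\ \text{ on }(p,q).$$

For $\omega\ge1$ and $|\tau|\le1$ let
$$f_{\omega,\tau}(y)=(1+\tau)\ell(y)-\omega\,\mathrm{dist}(y,[p,q])^2-|y|^2/\omega.$$
This is strongly concave and continuously differentiable. Since $h>0$, the function $h-f_{\omega,\tau}$ is coercive on $X$, uniformly in $\tau$.

Let $\omega\to\infty$ and $\tau\to\bar\tau$. Comparison with the value at $p$ shows that the minimizers of $h-f_{\omega,\tau}$ approach $[p,q]$. Comparison with the other points of the segment shows that their cluster points minimize $h-(1+\bar\tau)\ell$ on $[p,q]$. The latter minimizers are $p$ if $\bar\tau<0$, $q$ if $\bar\tau>0$, and both if $\bar\tau=0$.

Put $c=(h(p)+h(q))/2$. We can therefore fix $\omega$ so large that no minimizer has $h=c$ for any $\tau\in[-1,1]$, while the minimizers have $h<c$ for $\tau=-1$ and $h>c$ for $\tau=1$. The set of $\tau$ admitting a minimizer with $h\le c$ is closed and nonempty. So is the set admitting one with $h\ge c$. These sets cover $[-1,1]$, so they share a point $\tau$. For $f=f_{\omega,\tau}$ we obtain minimizers $x_-,x_+$ of $h-f$ with
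$$h_-:=h(x_-)<h_+:=h(x_+).$$

Now put $b=(g(x_-)+g(x_+))/2$, so that $e^{k(g-b)}=h^2/(h_-h_+)$. For $\lambda=kh_+/2$,
$$P(y,k,\lambda)=-[h(y)-f(y)]-\frac{(h(y)-h_-)^2}{2h_-}+\text{constant}.$$
So $x_-$ is a global maximizer, and (5) changes the multiplier to $kh_-/2$. By symmetry $x_+$ is then a global maximizer, and the multiplier returns to $kh_+/2$. □

**Corollary 11.** For continuously differentiable $g_1,\dots,g_m$ and $k>0$, the following are equivalent.

i) Each $\exp(kg_i/2)$ is convex on $X$.

ii) For every continuously differentiable, strongly concave objective and every nonempty subsystem of constraints $g_i(x)\le b_i$ having a Slater point, every run converges to an optimal solution and a Kuhn–Tucker multiplier vector.

**Proof.** Subtracting a constant preserves $r$-convexity. So i) implies ii) by Theorem 9, case (B), with $r=k/2$. The converse follows from Theorem 10, in which $x_-$ is a Slater point. □

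## V. Test Problems.

The following problems are treated analytically. The first two illustrate the theorems, and the last two test their hypotheses.

**Problem 1.** Let $X=E^n$ and
$$g_i(x)=\log(1+|A_ix-c_i|^2)-b_i,\qquad A_i\ne0.$$
These constraints are not convex. The function $\exp(kg_i/2)$ is convex for $k\ge1$. For $k<1$ it is nonconstant with sublinear growth, and so is not convex. The threshold in Corollary 11 is therefore exactly $k=1$.

**Problem 2.** Hartman's nonconcave Problems 2, 3 and 5 maximize $x^3$, $x_1x_2$ and $x_1x_2x_3$ under linear or convex quadratic constraints. Restrict each to a compact box $X$ in the open positive orthant that contains its solution and a Slater point.

On $X$ the function $-\log f$ is strictly convex. Hence (F) holds. Taking $\psi(t)=-e^{-t}$ in section IIb shows that $-f$ is $\rho$-convex with $\rho=1/\min_Xf$. Case (C) gives convergence from all positive starting multipliers when $k>K$. We do not claim that the values of $k$ used in [6] exceed $K$.

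**Problem 3.** Let $0<k\le2r$, and consider
$$\text{maximize } x\quad\text{subject to}\quad (2/k)\log x\le0,\quad x\in[1/4,4].$$
The constraint is $r$-convex, (F) holds, and there is a Slater point. Here $P=x-\lambda(x^2-1)/k$ is strictly concave. From $\lambda^1=k/4$ the only run has $x^s=2,\frac12,2,\frac12,\dots$. So the strict inequality $k>2r$ in case (A) cannot be weakened.

**Problem 4.** This problem shows that faithfulness cannot be omitted. Fix any $r>0$ and $k>2r$. On $X=[0,1]\times[-1,1]$ let $f=-Q$, where
$$Q(x)=x_1^4\big[1+\varepsilon\big(x_2-4\cos(\pi\log|x_1|)\big)^2\big],\qquad Q(0,x_2)=0.$$
This function is twice continuously differentiable. Uniformly on $X$,
$$\partial_1Q=(4+O(\varepsilon))x_1^3,\quad \partial_{11}Q=(12+O(\varepsilon))x_1^2,\quad \partial_{12}Q=O(\varepsilon)x_1^3,\quad \partial_{22}Q=2\varepsilon x_1^4.$$
Fix $\varepsilon>0$ so small that $Q$ is convex on $X$ and $|\log(\partial_1Q/(4x_1^3))|\le1/4$ for $x_1>0$. The constraints are
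$$g_1=-x_1-3/k,\qquad g_2=G(x_2-2x_1),\qquad g_3=G(-x_2-2x_1),$$
where
$$G(t)=r^{-1}\log\big(\delta+2\max\{0,1+t\}^3\big).$$
Choose $\delta\in(0,1)$ so small that $k[G(1)+G(-1)]\le-10$.

Case (A) holds, and $(1,0)$ is a Slater point. The four functions are not all constant on any nondegenerate segment. Since $G$ is nondecreasing and $G(0)>0$, no point with $x_1=0$ is feasible. Hence $f^*<0$.

Number the iterations from a large integer $s_1$, and start with
$$\lambda_1^{s_1}=4e^{-3(s_1-1)},\qquad\lambda_2^{s_1}=\lambda_3^{s_1}=e^{-5s_1}.$$
We claim that every run from this start satisfies

$$|\log x_1^s+s|\le1/3,\qquad x_2^s=(-1)^s\qquad(s\ge s_1). \tag{17}$$

Suppose (17) holds at all iterations before $s$. The constants below do not depend on $s$ or $s_1$. Any two consecutive earlier iterations multiply $\lambda_2$ and $\lambda_3$ by at most $e^{-10}$, so $\lambda_2^{s+1},\lambda_3^{s+1}=O(e^{-5s})$. Also
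$$\lambda_1^{s+1}=4\exp\Big(-3s-k\sum_{t=s_1}^sx_1^t\Big),\qquad\sum_{t=s_1}^{s-1}x_1^t=O(e^{-s_1}).$$
For large $s_1$, the derivative $\partial_1P$ is positive where $x_1=0$ and negative where $x_1=1$. So (4) gives
$$\partial_1Q(x^s)=\lambda_1^{s+1}+O(e^{-5s}).$$
This shows first that $x_1^s=O(e^{-s})$, and then that $\partial_1Q(x^s)=4e^{-3s}(1+O(e^{-s_1}))$. The first half of (17) follows. It implies $(-1)^s\cos(\pi\log x_1^s)\ge1/2$, and therefore
$$(-1)^s\partial_2P(x^s,k,\lambda^s)\ge2\varepsilon(x_1^s)^4-O(e^{-5s})>0.$$
By (4), $x_2^s=(-1)^s$. This completes the induction.

Thus both cluster points $(0,\pm1)$ are infeasible, $\lambda^s\to0$, and $P_s\to0>f^*$. The zero vector is not a Kuhn–Tucker multiplier, since every maximizer of $f$ on $X$ is infeasible. So the dual convergence theorem of [15] does not extend to any $r>0$ without a further hypothesis.

## VI. Conclusions and Extensions.

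For strongly concave objectives under Slater's condition, Corollary 11 identifies exactly the constraint functions for which a given $k$ always works. For concave objectives, bounded primal iterates and condition (F), the exact requirement over the $r$-convex class is $k>2r$. In both settings $k\ge r$ already makes $P$ concave in $x$, so concavity of the subproblems alone does not make the correction (5) converge.

Three questions remain. The bound $K$ for nonconcave objectives is only sufficient, and its best value is not known. In case (A) with unbounded $X$, boundedness of $x^s$ is an assumption, and it would be useful to derive it from the data. Finally, for $r>0$ we have not determined whether the existence of a multiplier vector can replace the Slater point in Theorem 9 ii).
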